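\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title[Low-Rank Compression of ReLU Layers]{Optimal Polynomial-Time Guarantees for Low-Rank Compression of ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-driven low-rank compression replaces the weights of a trained layer by a low-rank matrix that behaves similarly on sample inputs. Matching the pre-activations takes one singular value decomposition, while matching the activations after the ReLU is a harder, non-convex problem. Zhang and Saab left open whether the advantage of the second approach can be seen in an error bound, and whether convex relaxation can be avoided. We answer both questions. Suppose that a fraction $p$ of the activations are nonzero, and that some unknown rank-$r$ layer with pre-activations bounded by $\alpha$ has mean square error $\epsilon$. We use a convex relaxation to find, in polynomial time, a rank-$k$ layer with error of order
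\[
\epsilon+p^{1/3}(\alpha\epsilon)^{2/3}+p\log(e/p)\,\alpha^2r/k .
\]
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves the second term by more than a constant factor, or the third by more than logarithmic factors in $1/p$ and $k/r$.
\end{abstract}
\maketitle

\section{Introduction}

A trained network is often too large for the hardware on which it has to run. One of the simplest remedies is to replace each weight matrix by a product of two thin matrices. The most successful methods choose these factors with the help of data, and experiments suggest that they do better still when they fit the output of the activation function rather than its input \cite{ZZHS}. This paper determines, up to logarithmic factors, what an efficient algorithm of this kind can guarantee.

\subsection{Setting and notation}
We use the layer-wise setting of Zhang and Saab \cite{ZS}. Let $\rho(y)=\max\{y,0\}$, applied entrywise. The rows of $X\in\R^{d_1\times d}$ are the inputs that a layer of a pretrained network receives on $d_1$ data points. The layer has weights $W\in\R^{d\times d_2}$, pre-activations $XW$ and activations $Z=\rho(XW)$. The compressed layer receives inputs $\check X\in\R^{d_1\times d}$, which may differ from $X$ if earlier layers have already been compressed. The first columns of $X$ and $\check X$ consist of ones, so biases are part of the weights.

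For a $d_1\times d_2$ matrix $Y$, put $\rms{Y}=\|Y\|_F/\sqrt{d_1d_2}$, and let $\|Y\|_\infty$ be its largest entry in absolute value. The error of a candidate $M\in\R^{d\times d_2}$ is
\[
\Err(M)=\rms{Z-\rho(\check XM)}^2 .
\]
We say that $Z$ has \emph{density at most} $p\in(0,1]$ if at most $pd_1d_2$ of its entries are nonzero. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant.

\subsection{Background and motivation}
If the ReLU is ignored, compression means minimizing $\|XW-\check XM\|_F$ over matrices of rank $r$. A singular value decomposition (SVD) does this exactly \cite[Theorem 3.1]{ZS}. But this objective asks for too much. Wherever $Z_{ij}=0$, every nonpositive pre-activation is correct, and rank spent on reproducing its exact value is wasted.

Zhang and Saab therefore also prove a recovery theorem for observations that pass through the ReLU \cite[Theorem 4.9]{ZS}. It uses a convex relaxation of the loss and a nuclear norm constraint. In \cite[Section 1.4]{ZS} they identify two things that this theorem does not do. Its bound shows no gain from the non-linearity, and it leaves open whether the ReLU can be treated directly, with no relaxation. We add a third requirement. A nuclear norm constraint does not force low rank, so a compression guarantee must also control the rank of the output.

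This leads to the following question. If a good rank-$r$ layer exists, how good a rank-$k$ layer can be found in polynomial time? There are two sources of non-convexity, the loss and the rank constraint. We find the cost of relaxing each, and show that every efficient algorithm has to pay both costs.

\subsection{Contributions}
We prove one compression theorem and two hardness theorems. The compression theorem makes no probabilistic assumption on the data, the weights or the errors.

\begin{theorem}[Abridged version of Theorem \ref{thm:upper}]\label{thm:short1}
Let $Z$ have density at most $p$. Suppose that some $M$ of rank $r$ satisfies $\|\check XM\|_\infty\le\alpha$ and $\Err(M)\le\epsilon$. For every $k$, a randomized polynomial-time algorithm finds $\hat M$ of rank at most $k$ such that, with high probability,
\begin{equation}\label{eq:rate}
\Err(\hat M)\lesssim\epsilon+p^{1/3}(\alpha\epsilon)^{2/3}+p\log(e/p)\,\alpha^2\,\frac rk .
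\end{equation}
\end{theorem}

The factor $p\log(e/p)$ is the gain from the non-linearity. The full theorem also covers approximately low-rank pre-activations. For these, SVD truncation can have error of order $\alpha^2r/k$, with no such factor, and can need exponentially larger rank (Remark \ref{rem:gain}). The factor also persists through a deep network (Corollary \ref{cor:deep}).

\begin{theorem}[Abridged version of Theorem \ref{thm:rank}]\label{thm:short2}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $p$ and an integer ratio $k/r\ge2$. Even when $\epsilon=0$, no polynomial-time algorithm can guarantee
\[
\Err(\hat M)\le\frac{c\,p\,\alpha^2}{\log^3(k/r)}\cdot\frac rk .
\]
\end{theorem}

Thus a layer can have a \emph{lossless} compression of rank $r$ while efficient algorithms, given much more rank, are held to essentially the error of the relaxation. This happens even when the rank is a constant fraction of all the dimensions.

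\begin{theorem}[Abridged version of Theorem \ref{thm:loss}]\label{thm:short3}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $p$, $0<\epsilon\le p\alpha^2$ and an integer ratio $k/r$, however large. No polynomial-time algorithm can guarantee $\Err(\hat M)\le c\,p^{1/3}(\alpha\epsilon)^{2/3}$.
\end{theorem}

Together, the three theorems identify the optimal rate. Measure errors in units of $p\alpha^2$, and let $\bar\epsilon=\epsilon/(p\alpha^2)\le1$. The best polynomial-time guarantee is then
\[
\bar\epsilon^{\,2/3}+r/k ,
\]
up to a constant in the first term and logarithms in the second. Exact minimization would give $\bar\epsilon$ already at $k=r$. The lower bounds apply to all efficient algorithms, including gradient descent or alternating minimization run on the non-convex problem itself.

\subsection{Limitations}
A factor $\log(e/p)\log^3(k/r)$ separates our bounds on the last term of \eqref{eq:rate}. The lower bounds concern worst-case inputs and fixed ratios $k/r$. They do not exclude better performance on particular networks, or compression into a different architecture. As in \cite{ZS}, errors are measured on the given data.

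\subsection{Organization}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:upper} proves Theorem \ref{thm:short1}. Section \ref{sec:lower} states both hardness theorems in full and proves Theorem \ref{thm:short3}. The longer proof of Theorem \ref{thm:short2} is in Appendix \ref{app:proof}, after the supporting lemmas of Appendix \ref{app:lemmas}.

\section{Related Work}\label{sec:related}

Compression algorithms that account for the ReLU appear in \cite{ZZHS,PJ}, and \cite{ZS} is the closest theoretical work. With $\check X$ invertible, our problem becomes the nonlinear matrix decomposition of Saul \cite{Saul}. Other recent compression guarantees concern pruning and quantization of wide networks \cite{EGM}, or analytic activations on low-dimensional inputs \cite{WWZ}.

For one neuron there is no rank constraint, and the problem is agnostic ReLU regression. Its optimum is hard to approximate multiplicatively \cite{GKMR}. For general bounded inputs, the best polynomial-time guarantee we know of is $O(\sqrt\epsilon)$ \cite{FCG}. For Gaussian inputs, Goel, Karmalkar and Klivans \cite{GKK} obtained $O(\epsilon^{2/3})$ by thresholding the labels, and this was later improved to $O(\epsilon)$ \cite{DGKKS}. We combine thresholding with the matching loss of Auer, Herbster and Warmuth \cite{AHW}. This gives the exponent $2/3$ for arbitrary inputs with bounded pre-activations, where we show that it is optimal.

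Reducing rank by randomly projecting a max-norm factorization is standard; see \cite{LS}. Using a negative bias to suppress the resulting interference is familiar from toy models of superposition \cite{Elhage}. Our rounding step combines these two ideas.

Hardness with slack in both rank and error was studied for matrix completion by Hardt, Meka, Raghavendra and Weitz \cite{HMRW}. The closest result to Theorem \ref{thm:short2} is due to Chawin and Haviv \cite{CH}. They show that bounded completion with \emph{entrywise} error $\eta$ is NP-hard even if the rank may grow by a factor of order $1/(\eta^2\log(1/\eta))$. Our setting requires a bound on the mean square error, valid for unbounded outputs. It also requires the pattern of ignored entries to be produced by the low-rank matrix itself. For hardness of exact rank minimization over finite fields, see \cite{GRT}.

Both of our reductions start from Smooth Label Cover, encoded as a subspace in the manner of Guruswami, Raghavendra, Saket and Wu \cite{GRSW} and Bri\"et, Regev and Saket \cite{BRS}. The use of matching moments in Theorem \ref{thm:short3} follows Feldman, Guruswami, Raghavendra and Wu \cite{FGRW}.

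\section{Theoretical Guarantees Under a Weak Low Rank Assumption}\label{sec:upper}

The max-norm $\|Y\|_{\max}$ is the least $\gamma$ such that $Y=FG^\top$ for matrices $F,G$ whose rows have Euclidean norm at most $\sqrt\gamma$. Its balls are described by semidefinite constraints.

\begin{definition}
For $\alpha>0$ and $r\ge1$, let
\[
\Gamma(\alpha,r)=\{Y\in\R^{d_1\times d_2}:\ \|Y\|_\infty\le\alpha,\ \|Y\|_{\max}\le\alpha\sqrt r\}.
\]
\end{definition}

This set is convex. It contains every rank-$r$ matrix with entries bounded by $\alpha$, because $\|Y\|_{\max}\le\sqrt{\rank Y}\,\|Y\|_\infty$ \cite{LMSS}. Its members satisfy the nuclear norm bound $\|Y\|_*\le\alpha\sqrt{rd_1d_2}$ used in \cite{ZS}.

The following lemma describes the noise created by a random projection followed by a downward shift.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_1$ for which the following holds. Let $k\ge\log(e/p)$, let $f,g\in\R^\ell$ satisfy $\|f\|_2\|g\|_2\le\gamma$, and let $S\in\R^{\ell\times k}$ have independent standard Gaussian entries. Put
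\[
\lambda=C_1\gamma\sqrt{\log(e/p)/k},\qquad \xi=\tfrac1kf^\top SS^\top g-f^\top g-\lambda .
\]
Then $\E\xi^2\le C\gamma^2\log(e/p)/k$ and $\E\rho(\xi)^2\le Cp\gamma^2/k$.
\end{lemma}
\begin{proof}
The variable $\xi+\lambda$ is an average of $k$ independent centered variables of sub-exponential norm at most $C\gamma$. Hence $\E(\xi+\lambda)^4\le C\gamma^4/k^2$, which gives the first bound. Bernstein's inequality \cite[Section 2.8]{Ver} and the assumption on $k$ give, for $C_1$ large enough,
\[
\Prob(\xi>0)\le2\exp\big(-ck\min\{\lambda^2/\gamma^2,\lambda/\gamma\}\big)\le2\exp\big(-cC_1\log(e/p)\big)\le p^2 .
\]
Since $\rho(\xi)\le|\xi+\lambda|\mathbf 1_{\xi>0}$, the second bound follows from Cauchy--Schwarz.
\end{proof}

On a zero activation, only the positive part of the noise does harm. Precisely, for $z\ge0$ and real $y,\xi$,
\begin{equation}\label{eq:onesided}
|z-\rho(y+\xi)|\le|z-\rho(y)|+\xi^*,\qquad
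\xi^*=\begin{cases}|\xi|,&z>0,\\ \rho(\xi),&z=0.\end{cases}
\end{equation}

\begin{theorem}[Compression Theorem]\label{thm:upper}
Let $Z$ be a nonnegative matrix of density at most $p$. Assume that some $M$ satisfies $\check XM\in\Gamma(\alpha,r)$ and $\Err(M)\le\epsilon$. Given $\check X,Z,\alpha,r,\epsilon,p$ and an integer $k\ge1$, a randomized polynomial-time algorithm returns $\hat M$ with $\rank\hat M\le k$ and
\[
\sqrt{\Err(\hat M)}\le\sqrt\epsilon+4p^{1/6}(\alpha\epsilon)^{1/3}+C\alpha\sqrt{p\log(e/p)\,r/k}
\]
with probability at least $1-2^{-(d_1+d_2)}$.
\end{theorem}

\begin{proof}
Write $Y^*=\check XM$. On the support of $Z$ we have $Z_{ij}\le\alpha+|Z_{ij}-\rho(Y^*_{ij})|$, so $\rms{Z}\le\sqrt\epsilon+\alpha\sqrt p$. If $k-1<\log(e/p)$, then $\hat M=0$ already satisfies the bound. We therefore assume $k-1\ge\log(e/p)$.

\emph{Step I: the convex program.} Let $\theta=(\alpha\epsilon/p)^{1/3}$. Obtain $Z^\theta$ from $Z$ by setting to zero all entries that are at most $\theta$, so that $\rms{Z-Z^\theta}\le\theta\sqrt p$. Let $\bar Y=\check X\bar N$ solve
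\begin{equation}\label{eq:program}
\min_{Y=\check XN}\ \|\rho(Y)\|_F^2-2\langle Z^\theta,Y\rangle\quad\text{subject to}\quad\|Y\|_{\max}\le\gamma:=\alpha\sqrt r .
\end{equation}
This can be written as a semidefinite program. It is solvable in polynomial time to an accuracy that is absorbed by the last term of the bound.

For all real $y,z$,
\[
\rho(y)^2-2zy+z^2=(z-\rho(y))^2+2z\rho(-y).
\]
The last term is nonnegative when $z\ge0$. Comparing $\bar Y$ with the feasible point $Y^*$ therefore gives
\[
\rms{Z^\theta-\rho(\bar Y)}^2\le\rms{Z^\theta-\rho(Y^*)}^2+\frac2{d_1d_2}\sum_{i,j}Z^\theta_{ij}\,\rho(-Y^*_{ij}).
\]
A summand is nonzero only if $Z_{ij}>\theta$ and $Y^*_{ij}<0$. If $\epsilon=0$, this never happens. Otherwise such a summand is at most
\[
\alpha Z_{ij}\le\frac\alpha\theta Z_{ij}^2=\frac\alpha\theta\big(Z_{ij}-\rho(Y^*_{ij})\big)^2,
\]
so the normalized sum is at most $2\alpha\epsilon/\theta=2p\theta^2$. In both cases, two uses of the triangle inequality give
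\begin{equation}\label{eq:step1}
\rms{Z-\rho(\bar Y)}\le\sqrt\epsilon+(2+\sqrt2)\,\theta\sqrt p\le\sqrt\epsilon+4p^{1/6}(\alpha\epsilon)^{1/3}.
\end{equation}

\emph{Step II: reducing the rank.} The program supplies a factorization $\bar Y=FG^\top$ with rows of norm at most $\sqrt\gamma$. Replace $F$ by $\bar Y(G^\top)^\dagger$, where $\dagger$ denotes the pseudoinverse. This projects each row of $F$ orthogonally and leaves $FG^\top$ unchanged. Take $S$ and $\lambda$ from Lemma \ref{lem:round}, with $k-1$ in place of $k$, and set
\[
\hat M=\frac1{k-1}\bar N(G^\top)^\dagger SS^\top G^\top-\lambda e_1\mathbf 1^\top .
\]
Then $\rank\hat M\le k$. Since $\check Xe_1=\mathbf 1$, we have $(\check X\hat M)_{ij}=\bar Y_{ij}+\xi_{ij}$, where each $\xi_{ij}$ is as in the lemma. By \eqref{eq:onesided},
\[
\sqrt{\Err(\hat M)}\le\rms{Z-\rho(\bar Y)}+\rms{\xi^*}.
\]
Apply the first bound of the lemma on the support of $Z$ and the second bound elsewhere. This gives $\E\rms{\xi^*}^2\le Cp\log(e/p)\gamma^2/k$. By Markov's inequality and \eqref{eq:step1}, one draw of $S$ succeeds with probability at least $1/2$. We make $d_1+d_2$ draws and keep the best.
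\end{proof}

\begin{remark}[What the ReLU gains]\label{rem:gain}
Let $\check X=X$ and $XW=I_n$. The theorem applies with $M=W$, $\alpha=r=1$, $\epsilon=0$ and $p=1/n$. It gives $\Err(\hat M)\lesssim\rms{Z}^2\log(en)/k$, so rank $O(\log n)$ suffices for any fixed relative error. In contrast, every rank-$k$ SVD truncation $\hat Y$ of $XW$ has $\|\hat Y\|_F=\sqrt k$, and hence $\|Z-\rho(\hat Y)\|_F\ge\sqrt n-\sqrt k$. At $k=n/4$ its mean square error is still at least $\rms{Z}^2/4=\alpha^2r/(16k)$.
\end{remark}

\begin{remark}[The nuclear norm class]
Step I also works under the constraint $\|Y\|_*\le\alpha\sqrt{rd_1d_2}$ of \cite{ZS}. Truncating the SVD of $\bar Y$ then costs at most $\|\bar Y\|_*^2/k$ in squared Frobenius norm. So \eqref{eq:rate} holds for this larger class with $\alpha^2r/k$ as its last term.
\end{remark}

The rounding step can be applied to all layers of a network. In the next statement, biases are kept separate from weights.

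\begin{corollary}\label{cor:deep}
Let $\Phi$ have $L$ ReLU layers of width $N$, with weight matrices of operator norm at most $1$. Suppose that, on a given data set, every pre-activation matrix lies in $\Gamma(\alpha,r)$ and every data point activates at most $pN$ neurons per layer. For $k\ge\log(e/p)$, one can sample in polynomial time a network $\hat\Phi$ of the same shape, with weight matrices of rank at most $k$, such that each data point $x$ satisfies
\[
\tfrac1N\|\Phi(x)-\hat\Phi(x)\|_2^2\le CL^5\,p\log(e/p)\,\alpha^2r/k
\]
with probability at least $0.9$.
\end{corollary}
\begin{proof}
Let $\gamma=\alpha\sqrt r$ and $\sigma^2=C_2NLp\log(e/p)\gamma^2/k$, with $C_2$ a large absolute constant. We show by induction that the Euclidean error after layer $l$ is at most $l^2\sigma$, except with probability $l/(10L)$.

Factor the pre-activation matrix of layer $l$ as $FG^\top$, with rows of norm at most $\sqrt\gamma$. The pre-activation vector of $x$ is $y=Gf$ with $\|f\|_2\le\sqrt\gamma$. Let $\tilde y$ be the original affine map of this layer applied to the compressed input. By induction, $\|\tilde y-y\|_2\le(l-1)^2\sigma$. Put $\eta=l^2\sigma^2/\gamma$ and $\tilde f=(G^\top G+\eta I)^{-1}G^\top\tilde y$. The matrix applied to $\tilde y$ has norm at most $1/(2\sqrt\eta)$, and its product with $G$ is a contraction. Hence
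\[
\|\tilde f\|_2\le\|f\|_2+\frac{\|\tilde y-y\|_2}{2\sqrt\eta}\le l\sqrt\gamma,\qquad
\|G\tilde f-y\|_2\le\|\tilde y-y\|_2+\frac{\sqrt\eta}2\|f\|_2\le(l-1)^2\sigma+\frac{l\sigma}2 .
\]
The new layer outputs $\rho(k^{-1}GSS^\top\tilde f-\lambda\mathbf 1)$, with a fresh $S$ and with $\lambda$ given by Lemma \ref{lem:round} for the parameter $l\gamma$. Its weight matrix has rank at most $k$. By the lemma, \eqref{eq:onesided} and Markov's inequality, the rounding adds error at most $l\sigma/2$, except with probability $1/(10L)$. Finally, $(l-1)^2+l\le l^2$.
\end{proof}

\section{Computational Limits Under a Strong Low Rank Assumption}\label{sec:lower}

We now show that \eqref{eq:rate} is essentially optimal even under favorable conditions. Throughout this section $\check X=X$, the algorithm is given $W$, and the competitor $M$ has exactly low rank. By scaling we take $\alpha=1$. An algorithm \emph{guarantees} a bound if it meets the bound with probability at least $2/3$ on every input that satisfies the stated assumptions.

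Both reductions start from the next lemma, which is proved in Appendix \ref{app:lemmas}. Call a vector $w$ \emph{$\tau$-flat} if $\|w\|_\infty\le\tau\|w\|_2$.

\begin{lemma}\label{lem:flat}
For every $\tau\in(0,1)$ there is an integer $m$ for which the following problem is NP-hard. We are given a finite set $V$ and a rational subspace $\cH\subseteq(\R^m)^V$ such that, for $w\in\cH$, the sum $\mu(w)=\sum_aw_v(a)$ does not depend on $v$. We must distinguish between two cases.
\begin{itemize}
\item[\textup{Yes:}] Some $w\in\cH$ has every block $w_v$ equal to a standard basis vector.
\item[\textup{No:}] For every $w\in\cH$, at least $(1-\tau)|V|$ blocks $w_v$ are $\tau$-flat.
\end{itemize}
\end{lemma}

It suffices to prove the theorems below with no restriction on the density. Indeed, we may append zero columns to $W$ so that the number of neurons grows by the factor $\lceil1/p\rceil$. The density is then at most $p$. The optimal error at each rank is multiplied by $1/\lceil1/p\rceil\in[p/2,p]$. We refer to this as \emph{padding}.

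\subsection{The cost of the rank constraint}

\begin{theorem}[First Hardness Theorem]\label{thm:rank}
Fix $p\in(0,1]$ and an integer $\kappa\ge2$. Consider inputs $(X,W,r)$ such that
\begin{enumerate}
\item $Z$ has density at most $p$, and $XW\in\Gamma(1,r)$;
\item some $M$ with $\rank M\le r$ and $\|XM\|_\infty\le1$ has $\Err(M)=0$;
\item $d_1,d,d_2\le C_{\kappa,p}\,r$, for a suitable constant $C_{\kappa,p}$.
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees
\[
\rank\hat M\le\kappa r\qquad\text{and}\qquad\Err(\hat M)\le\frac{cp}{\kappa\log^3\kappa},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{app:proof}, and its idea is as follows. A neuron's pre-activation is prescribed only where the neuron is active, so different neurons face different linear equations. Our equations ask each neuron to take vectors $u\in\R^K$ derived from some $w\in\cH$, and to multiply them entrywise by its own sign patterns. If $u$ is a basis vector, all sign patterns give the same line, so the rank is small. If the mass of $u$ is spread out, the results fill about $K$ dimensions. Their squared norm is at least of order $1/K$, since the entries of $u$ sum to about one. This produces the rate $1/\kappa$.

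\subsection{The cost of the non-convex loss}

\begin{theorem}[Second Hardness Theorem]\label{thm:loss}
Fix $0<\epsilon\le p\le1$ and an integer $\kappa\ge1$, and let $r=8\kappa+1$. Consider inputs $(X,W)$ such that $Z$ has density at most $p$, and some $M$ with $\rank M\le r$ and $\|XM\|_\infty\le1$ has $\Err(M)\le\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees
\[
\rank\hat M\le\kappa r\qquad\text{and}\qquad\Err(\hat M)\le c\,p^{1/3}\epsilon^{2/3},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $A=\lceil(p/\epsilon)^{1/3}\rceil+1\ge2$. We define two distributions on $\R$.
\begin{itemize}
\item $\nu_1$ takes the value $-A$ with probability $2/(A+1)$, and the value $1$ otherwise.
\item $\nu_0$ takes the value $-(2A-1)$ with probability $1/(2A-1)$, and the value $0$ otherwise.
\end{itemize}
Both have mean $-1$ and variance $2A-2$, and both are supported within $2A-2$ of their mean.

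Let $\tau=1/(6A)$, let $w\neq0$ be $\tau$-flat, and let $x$ have independent coordinates with law $\nu_z$. By the Berry--Esseen theorem, the distribution function of $\langle x,w\rangle$ is within $\tau\sqrt{2A}\le1/4$ of a Gaussian one that does not depend on $z$. Hence, for a uniform bit $z$ and any constant $b$,
\begin{equation}\label{eq:confuse}
\Prob\big(\mathbf 1[\langle x,w\rangle+b>\tfrac12]\ne z\big)\ge\tfrac14 .
\end{equation}
This also holds for $w=0$.

\emph{The layer.} Take $\cH$ from Lemma \ref{lem:flat}. Let $s=8\kappa$. There is one neuron for each two-element subset $j$ of $\{1,\dots,s\}$, so their number is $n=\binom s2\ge2\kappa r$.

To generate a data point, draw $v\in V$, $z\in\{0,1\}$, $g\in\{0,1\}^s$ and $\zeta\in\{1,2\}^n$ independently and uniformly. Then draw $x\in\R^m$ from $\nu_z^{\otimes m}$. By repeating rows, we realize this distribution exactly with $O_{A,\kappa}(|V|)$ data points. Put $\chi_j=\prod_{a\in j}g_a$. The features of a data point are
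\begin{itemize}
\item the constant $1$ and the numbers $g_a-1$;
\item the coordinates of the functional $w\mapsto\langle x,w_v\rangle$ in a basis of $\cH$;
\item the numbers $\phi_j=z-8n\zeta_j(1-\chi_j)$.
\end{itemize}
Let $W$ give neuron $j$ the pre-activation $\phi_j$. Its activation is then $z\chi_j$.

\emph{The Yes case.} Let $w\in\cH$ consist of basis vectors. Give neuron $j$ the pre-activation $\langle x,w_v\rangle+\sum_{a\in j}(g_a-1)$. These weights have rank at most $s+1=r$, and the pre-activations are bounded by $2A+1\le3A$. The activation is wrong only if $z=\chi_j=1$ and $\langle x,w_v\rangle=-A$. So the error is $1/(4(A+1))$.

\emph{The No case.} Let $\rank\hat M\le\kappa r$. Let $y_j$ be the pre-activation of neuron $j$ under $\hat M$, and let $B_{ij}$ be its weight on $\phi_i$. Each neuron falls into one of three classes.

(a) \emph{$|B_{ij}|\ge1/(8n)$ for some $i\ne j$.} The event that $z=\chi_j=1$ and $\chi_i=0$ has probability at least $1/16$. On this event, switching $\zeta_i$ changes $y_j$ by at least $1$. So $|\rho(y_j)-1|\ge1/2$ for at least one value of $\zeta_i$. The neuron has mean square error at least $1/128$.

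(b) \emph{Not \textup{(a)}, and $|B_{jj}|\le1/8$.} Then $y_j=\langle x,w_v\rangle+b(g,\zeta)+z\sum_iB_{ij}$ for some $w\in\cH$ and some function $b$, and $|\sum_iB_{ij}|\le1/4$. With probability at least $1/8$, the block $w_v$ is $\tau$-flat and $\chi_j=1$. Condition on such $v,g,\zeta$. On the event in \eqref{eq:confuse} we have $|\rho(y_j)-z|\ge1/4$. The neuron has mean square error at least $1/512$.

(c) \emph{Not \textup{(a)}, and $|B_{jj}|>1/8$.} The principal submatrix of $B$ on these neurons is strictly diagonally dominant by columns, hence invertible. It is a submatrix of $\hat M$, so there are at most $\kappa r\le n/2$ such neurons.

It follows that $\Err(\hat M)\ge1/1024$.

\emph{Conclusion.} Divide the weights by $3A$ and apply padding. In the Yes case the assumptions of the theorem hold, since the error is at most $p/A^3\le\epsilon$. In the No case, every matrix of rank at most $\kappa r$ has error at least $cp/A^2$. Since $A\le3(p/\epsilon)^{1/3}$, an algorithm with the stated guarantee would distinguish the two cases.
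\end{proof}

\begin{remark}
Suppose we let $\check X$ differ from $X$ by setting the features $\phi_j$ to zero. Then the argument for class (b) applies to every neuron, and the lower bound holds with no restriction on $\rank\hat M$. In particular, it applies to the non-convex program of \cite[Appendix C]{ZS}, which minimizes the ReLU loss over the nuclear norm class. By Step I of Theorem \ref{thm:upper}, the exponent $2/3$ is attained for that program too.
\end{remark}

\section{Future Work}

\emph{Logarithmic factors.} Our construction applies a sign pattern in about $\log(k/r)$ stages, and this causes the loss in Theorem \ref{thm:rank}. We do not know whether the loss can be removed, or whether an algorithm can gain a logarithm.

\emph{Structured data.} For one neuron, log-concave inputs allow error $O(\epsilon)$ \cite{DGKKS}. It would be useful to find a checkable condition, satisfied by hidden layers of trained networks, under which error $O(\epsilon)$ is attainable at rank $O(r)$.

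\emph{Unseen inputs.} It remains to determine how many data points are needed for \eqref{eq:rate} to hold on fresh samples while keeping the factor $p$.

\appendix

\section{Lemmas for the Hardness Theorems}\label{app:lemmas}

A Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[m]\to[m']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $a:V\to[m]$ satisfies $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$.

\begin{lemma}[Smooth Label Cover, \cite{GRSW}; see also \cite{BRS}]\label{lem:slc}
For every $\eta>0$ there is $D$ such that, for every $\sigma>0$, there are $m,m'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies fewer than $\eta|E|$ edges. This remains true for instances such that
\begin{enumerate}
\item for each $v$ and $a\ne a'$, at most a fraction $\sigma$ of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$;
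\item every fiber of every $\pi_{e,v}$ has at most $D$ elements;
\item every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
We follow the decoding argument of \cite{GRSW,BRS}, allowing blocks of arbitrary norm. Take $\eta=\tau^6/64$, and then $\sigma$ with $\sigma(16D^2/\tau^2)^2\le\tau^2/4$. Define $\cH$ by requiring that all blocks have the same sum and that
\[
\sum_{a:\,\pi_{e,u}(a)=b}w_u(a)=\sum_{a:\,\pi_{e,v}(a)=b}w_v(a)\qquad\text{for all }e=uv\text{ and }b\in[m'].
\]
A labeling that satisfies all edges gives the Yes case.

Conversely, suppose that for some $w\in\cH$, the set $V'$ of vertices whose blocks are not $\tau$-flat has more than $\tau|V|$ elements. For $v\in V'$, define
\[
A_v=\{a:|w_v(a)|\ge\tfrac\tau2\|w_v\|_2\},\qquad B_v=\{a:|w_v(a)|\ge\tfrac\tau{4D}\|w_v\|_2\}.
\]
Then $1\le|A_v|\le4/\tau^2$ and $|B_v|\le16D^2/\tau^2$. By (1) and (3), at least $\tau^2|E|/4$ edges $e=uv$ lie inside $V'$ and have $\pi_{e,u}$ injective on $B_u$ and $\pi_{e,v}$ injective on $B_v$.

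Take such an edge, with $\|w_v\|_2\ge\|w_u\|_2$. Let $a\in A_v$ be a coordinate where $|w_v|$ is largest, and let $b=\pi_{e,v}(a)$. All other elements of the fiber over $b$ lie outside $B_v$. So the sum of $w_v$ over this fiber has absolute value at least $\frac34\tau\|w_v\|_2\ge\frac34\tau\|w_u\|_2$. It equals the sum of $w_u$ over $\pi_{e,u}^{-1}(b)$. In the latter sum, coordinates outside $B_u$ contribute at most $\frac14\tau\|w_u\|_2$, and at most one coordinate lies in $B_u$. Hence $\pi_{e,u}^{-1}(b)$ meets $A_u$.

Now label each $v\in V'$ independently and uniformly from $A_v$. The expected number of satisfied edges is at least $(\tau^2/4)^3|E|=\eta|E|$. So if every labeling satisfies fewer edges than this, the No case holds.
\end{proof}

\begin{lemma}[Talagrand \cite{Tal}]\label{lem:tal}
Let $y_1,\dots,y_n$ be independent random vectors of Euclidean norm at most $1$. Let $F$ be a convex $1$-Lipschitz function of $y=(y_1,\dots,y_n)$, with median $F_0$. Then $\Prob(F(y)\ge F_0+x)\le2e^{-x^2/16}$ for all $x>0$.
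\end{lemma}

This is the usual consequence of the convex distance inequality \cite[Theorem 4.1.1]{Tal}, since $F(y)-F_0$ is at most twice the convex distance from $y$ to $\{F\le F_0\}$.

\medskip
We now fix some absolute constants. Choose $0<\delta\le1/16$ so small that every $n$-element set has at most $e^{n/1000}$ subsets of size at least $(1-4\delta)n$. Put
\[
\Lambda=128/\delta,\qquad c_0=1/(40000\Lambda).
\]
From now on, $K=2^q$ exceeds a sufficiently large absolute constant, and coordinates of $\R^K$ are indexed by $b\in\F_2^q$. Call $u\in\R^K$ \emph{spread} if $\|u\|_4^4\le\Lambda\|u\|_2^4/K$. For a map $h:[m]\to\F_2^q$ and $w\in\R^m$, define $h_\#w\in\R^K$ by $h_\#w(b)=\sum_{h(a)=b}w(a)$.

\begin{lemma}\label{lem:hash}
If $w\in\R^m$ is $K^{-1/2}$-flat, then $h_\#w$ is spread for all but a fraction $2\delta$ of the maps $h$.
\end{lemma}
\begin{proof}
We may assume $\|w\|_2=1$. Let $h$ be uniformly random, let $\mu=\sum_aw(a)$, and write $u(b)=h_\#w(b)=\mu/K+\xi_b$. Each $\xi_b$ is a sum of independent centered variables, so $\E\xi_b^4\le3/K^2+\|w\|_4^4/K\le4/K^2$. Therefore
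\[
\E\|u\|_4^4\le\frac{8\mu^4}{K^3}+\frac{32}K\le\frac{128}K\Big(\frac{\mu^2}K+\frac12\Big)^2 .
\]
On the other hand,
\[
\|u\|_2^2-\frac{\mu^2}K=\sum_{a,a'}w(a)w(a')\Big(\mathbf 1[h(a)=h(a')]-\frac1K\Big).
\]
The collision events of distinct pairs are pairwise independent. So the right side has mean $1-1/K$ and variance at most $2/K$. By Chebyshev's inequality, $\|u\|_2^2\ge\mu^2/K+1/2$ except with probability $32/K\le\delta$. Markov's inequality for $\|u\|_4^4$ finishes the proof.
\end{proof}

For $t\in\F_2^q$, let $D_t$ be the diagonal matrix with entries $(-1)^{\langle t,b\rangle}$. For $t\in(\F_2^q)^n$, let $D_t$ act blockwise on $(\R^K)^n$. A subscript $J\subseteq[n]$ denotes restriction to the blocks in $J$.

\begin{definition}
Let $n\ge K$, and let $\mathcal G\subseteq(\R^K)^n$ be a subspace of dimension at most $n/K$. A pair $(J,u)$ with $u\in\mathcal G$ is \emph{admissible} if $|J|\ge(1-4\delta)n$, $\|u_J\|_2\le4\sqrt n$, and every $u_j$ with $j\in J$ is spread and has norm at least $1/(2\sqrt K)$. We say that $t$ \emph{evades} a subspace $U\subseteq(\R^K)^n$ if
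\[
\dist\big((D_tu)_J,\,U_J\big)\ge\tfrac14\sqrt{n/K}\qquad\text{for every admissible pair }(J,u).
\]
\end{definition}

\begin{lemma}\label{lem:evade}
If $\dim U\le c_0nK$, then a uniformly random $t$ evades $U$ with probability at least $1-e^{-n/200}$.
\end{lemma}
\begin{proof}
First fix an admissible pair. Let $R$ be the map that divides block $j\in J$ by $\|u_j\|_2$, so that $\|R\|_{\mathrm{op}}\le2\sqrt K$. Put $y=R(D_tu)_J$, and let $P$ be the orthogonal projection onto $RU_J$.

The blocks $y_j$ are independent spread unit vectors. By orthogonality of characters, $\E y_j=y_j(0)e_0$, and $\E y_jy_j^\top$ is diagonal with the deterministic entries $y_j(b)^2$. Since $\|P\|_F^2\le c_0nK$ and $1/K\le c_0$,
\[
\E\|Py\|_2^2\le\|P\|_F\Big(\sum_{j,b}y_j(b)^4\Big)^{1/2}+\sum_jy_j(0)^2\le n\sqrt{c_0\Lambda}+n\sqrt{\Lambda/K}\le\frac n{100}.
\]
So the median of $\|Py\|_2$ is at most $\sqrt{n/50}$. By Lemma \ref{lem:tal}, $\|Py\|_2\le\sqrt n/2$ except with probability $2e^{-n/125}$. In that case $\dist(y,RU_J)^2\ge|J|-n/4\ge n/2$, and hence
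\[
\dist\big((D_tu)_J,U_J\big)\ge\sqrt{n/(8K)}>0.35\sqrt{n/K}.
\]

For each $J$, the admissible vectors $u_J$ lie in a ball of radius $4\sqrt n$ in a space of dimension at most $n/K$. They therefore contain a $0.1\sqrt{n/K}$-net of size at most $(1+80\sqrt K)^{n/K}\le e^{n/1000}$. There are at most $e^{n/1000}$ sets $J$. Since $D_t$ is an isometry, a union bound shows that $t$ evades $U$ except with probability $2e^{-n/125+n/500}\le e^{-n/200}$.
\end{proof}

\section{Proof of Theorem \ref{thm:rank}}\label{app:proof}

Let $K=2^q$ be the smallest power of two that exceeds the absolute constant fixed above and satisfies $c_0K\ge4q\kappa$. Then
\begin{equation}\label{eq:K}
q\le C\log\kappa,\qquad K\le C\kappa\log\kappa .
\end{equation}
Take an instance $\cH$ of Lemma \ref{lem:flat} with $\tau=\min\{\delta,K^{-1/2}\}$.

\subsection*{Step I: the data}
A \emph{site} is a pair $j=(v,h)$ with $v\in V$ and $h:[m]\to\F_2^q$. There are $n=K^m|V|$ sites. Set $r=4qn$ and $k=\kappa r\le c_0nK$. For $w\in\cH$, put $u_{j,0}=h_\#w_v$. As $w$ varies, the vectors $(u_{j,0})_j$ form a subspace $\mathcal G$ of dimension at most $m|V|\le n/K$.

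The weight vector of a neuron has four parts:
\begin{itemize}
\item a bias $\beta$;
\item a vector $w\in\cH$, written in a rational basis;
\item vectors $u_{j,i}\in\R^K$, for each site $j$ and $1\le i\le q$;
\item offsets $g_{j,i,\omega}\in\R$, for each $j$, $i$ and $\omega\in\{0,1\}$.
\end{itemize}
A data point is a linear functional of the weight vector, so we specify it by the pre-activation it produces. Write
\[
\mathcal Fu(s)=\sum_b(-1)^{\langle s,b\rangle}u(b),\qquad \Delta_{j,i,\omega}=u_{j,i}-D_{\omega e_i}u_{j,i-1},
\]
where $e_i$ is the $i$-th basis vector of $\F_2^q$. Note that $K^{-1}\sum_s\mathcal Fu(s)^2=\|u\|_2^2$.

There are $T=nK^3$ neurons, each labeled by an independent uniform $t\in(\F_2^q)^n$. For every site $j$ and every $s\in\F_2^q$, we include the $4q+4$ data points in the table below. In its third line, $i$ and $\omega$ range over all values.
\[
\begin{array}{l|c}
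\text{pre-activation}&\text{target for neuron }t\\ \hline
\beta&1\\
\beta+\mu(w)&2\\
\beta+g_{j,i,\omega}\pm\mathcal F\Delta_{j,i,\omega}(s)&\mathbf 1[t_{j,i}=\omega]\\
\beta-2\mu(w)\pm\mathcal Fu_{j,q}(s)&0
\end{array}
\]
This defines $X$, whose first column consists of ones, and a target matrix $Z$. All dimensions are $O_\kappa(r)$.

\subsection*{Step II: exact solutions}
Let $w\in\cH$ be nonnegative with $\mu(w)=1$. Define $M(w)$ by giving neuron $t$ the vector $w$ together with
\[
\beta=1,\qquad u_{j,i}=D_{t_{j,i}e_i}u_{j,i-1},\qquad g_{j,i,\omega}=-3\cdot\mathbf 1[t_{j,i}\ne\omega].
\]
Every $u_{j,i}$ has $\ell_1$-norm $1$, so $|\mathcal Fu_{j,i}|\le1$. The third line of the table equals $1$ if $t_{j,i}=\omega$, and lies in $[-4,0]$ otherwise. The fourth line lies in $[-2,0]$. Hence
\[
\rho(XM(w))=Z,\qquad\|XM(w)\|_\infty\le4 .
\]

Suppose every $w_v$ is a basis vector. Then $u_{j,0}$ is a basis vector and $u_{j,i}=\pm u_{j,0}$. The columns of $M(w)$ therefore agree outside $qn$ of the $u$-coordinates and the $2qn$ offsets. Thus $\rank M(w)\le3qn+1\le r$. So in the Yes case there is an exact solution of rank at most $r$.

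To obtain the pretrained weights, we use linear programming to find a nonnegative $w\in\cH$ with $\mu(w)=1$, and set $W=M(w)$. If no such $w$ exists, we answer No. Each $w_v$ is a probability vector, so $w$ is a convex combination of tuples of basis vectors. These tuples need not lie in $\cH$. However, the formulas above are affine in $w$, and they assign to each tuple a pre-activation matrix of rank at most $r$ with entries bounded by $4$. By convexity, $XW\in\Gamma(4,r)$.

\subsection*{Step III: a neuron with small error}
From now on, assume the No case. Fix a neuron $t$ and an arbitrary weight vector for it. Let $E_j$ be the sum of its squared errors on the data points of site $j$, divided by $K$. Suppose that
\begin{equation}\label{eq:small}
\frac1n\sum_jE_j\le\frac1{200qK}.
\end{equation}
Write $u=(u_{j,0})_j\in\mathcal G$ and $y=(u_{j,q})_j$. We claim that there is a set $J$ such that $(J,u)$ is admissible and
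\begin{equation}\label{eq:close}
\|y\|_2\le3\sqrt n,\qquad\|(y-D_tu)_J\|_2\le0.1\sqrt{n/K}.
\end{equation}

The first two lines of the table give $|\beta-1|\le1/8$ and $|\beta+\mu(w)-2|\le1/8$. Hence $\mu(w)\ge3/4$ and $2\mu(w)-\beta\le2$. The entries of $u_{j,0}$ sum to $\mu(w)$, so $\|u_{j,0}\|_2\ge1/(2\sqrt K)$ for every $j$. The fourth line gives
\[
|\mathcal Fu_{j,q}(s)|\le2+\rho\big(\beta-2\mu(w)+|\mathcal Fu_{j,q}(s)|\big),
\]
and therefore $\|u_{j,q}\|_2^2\le8+2E_j$. Summing over $j$ proves $\|y\|_2\le3\sqrt n$.

Let $J$ be the set of sites such that $E_j<1$ and $u_{j,0}$ is spread. By the No case and Lemma \ref{lem:hash}, at most $3\delta n$ sites are not spread. By \eqref{eq:small}, at most $\delta n$ sites have $E_j\ge1$. So $|J|\ge(1-4\delta)n$.

Fix $j\in J$ and $i$, and let $\omega=t_{j,i}$ and $\beta'=\beta+g_{j,i,\omega}$. For each $s$, the third line of the table contributes the error
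\[
\big(\rho(\beta'+x)-1\big)^2+\big(\rho(\beta'-x)-1\big)^2,\qquad x=|\mathcal F\Delta_{j,i,\omega}(s)|.
\]
If $\beta'<0$, this is at least $1$ for every $s$, which contradicts $E_j<1$. So $\beta'\ge0$. Then $\rho(\beta'+x)-\rho(\beta'-x)\ge x$, and the error is at least $x^2/2$. Summing over $s$ and $i$ gives $\sum_i\|\Delta_{j,i,t_{j,i}}\|_2^2\le2E_j$.

The matrices $D_{t_{j,i}e_i}$ are isometries whose product is $D_{t_j}$. By telescoping and Cauchy--Schwarz,
\[
\|u_{j,q}-D_{t_j}u_{j,0}\|_2^2\le2qE_j .
\]
Summing over $J$ and using \eqref{eq:small} proves the second part of \eqref{eq:close}. Together, the two parts give $\|u_J\|_2\le4\sqrt n$. So $(J,u)$ is admissible, and the claim is proved.

\subsection*{Step IV: the rank bound}
Let $\mathcal N$ be a $1/(30\sqrt K)$-net, in operator norm, of the operator norm unit ball of $\R^{nK\times k}$. We may take $|\mathcal N|\le(1+60\sqrt K)^{n^2K^2}$. Fix $Q'\in\mathcal N$. By Lemma \ref{lem:evade}, the probability that at least half of the $T$ neurons fail to evade the range of $Q'$ is at most
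\[
2^Te^{-nT/400}\le e^{-n^2K^3/800}.
\]
Since $K$ is large, a union bound shows that with probability at least $0.99$, the range of every $Q'\in\mathcal N$ is evaded by at least half of the neurons. Assume that this event holds.

Let $\hat M$ be any matrix of rank at most $k$. The vectors $y$ belonging to its columns lie in the range of some $Q\in\R^{nK\times k}$ with orthonormal columns. Let $Q'\in\mathcal N$ be closest to $Q$, and let $U$ be the range of $Q'$. If a neuron satisfies \eqref{eq:small}, then \eqref{eq:close} gives
\[
\dist\big((D_tu)_J,U_J\big)\le0.1\sqrt{n/K}+\frac{\|y\|_2}{30\sqrt K}\le0.2\sqrt{n/K},
\]
so that neuron does not evade $U$. Hence \eqref{eq:small} fails for at least half of the neurons. The mean square error of a neuron is $\sum_jE_j/((4q+4)n)$. By \eqref{eq:K},
\[
\Err(\hat M)\ge\frac1{3200\,q^2K}\ge\frac c{\kappa\log^3\kappa}.
\]

Finally, divide the weights by $4$ and apply padding. In the Yes case, Steps I and II show that all assumptions of the theorem hold. In the No case, with probability at least $0.99$, every matrix of rank at most $\kappa r$ has error greater than $cp/(\kappa\log^3\kappa)$, for a smaller absolute constant $c$. Running an algorithm with the stated guarantee, and checking the rank and error of its output, would therefore solve the problem of Lemma \ref{lem:flat} in randomized polynomial time. \qed

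\end{document}
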